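# On the equivalence between weak traffic equilibria and quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Weak equilibrium flows in traffic networks with multivalued costs are defined by comparing paths two at a time, and they have been identified with the solutions of a quasivariational inequality. For path costs that are sums of independent interval-valued link costs, with demands met exactly, we determine all directed networks on which this identification is valid for every choice of costs and demands. If the path capacities do not bind, these are the networks in which any two blocks are equal or link-disjoint and no two links of a block are used in all four possible ways. One further condition settles the case of arbitrary positive path capacities. Both classes can be recognized in polynomial time. They are also exactly the networks on which fixed demands and strictly increasing, left-continuous link costs always determine the link flows of weak equilibria uniquely.

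**Keywords** Traffic networks · Multivalued costs · Weak equilibrium flows · Quasivariational inequalities · Network topology · Uniqueness

**Mathematics Subject Classification (2020)** 90B20 · 49J40 · 90C35 · 91A43

## 1 Introduction

For single-valued travel costs, Wardrop's equilibrium condition is equivalent to a variational inequality [19]. Khanh and Luu [11,12] extended the condition to multivalued costs. A flow is a weak equilibrium if each comparison of two paths comes out correctly for some admissible cost vector, which may change from one comparison to the next. Hai, Khanh and Quan [8, Sect. 3.4] treat these flows as an application of their theorem on quasivariational inclusions. They quote from [11] that weak equilibria are precisely the solutions of a quasivariational inequality.

Existence proofs need only one half of this equivalence, and that half is always true. The other half is true if the path costs range independently over compact intervals. However, paths share links, and so their costs do not vary independently. We shall see that the equivalence can then fail on a network with five links.

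Related phenomena are known. For discontinuous link costs and for link capacities, pairwise conditions such as that of Bernstein and Smith [2] can admit equilibria that do not minimize the Beckmann potential, see [5,6]. Paths that are shortest for some choice of interval link costs are studied in [10], and flows that are equilibria for one common perturbation of the link costs in [13]. Several other properties of equilibria have been characterized by the topology of the network: uniqueness for user-specific continuous costs [14,15], efficiency [16], and the effects of information [1] and of diverse preferences [4]. We know of no such characterization for the equivalence above.

The purpose of this paper is to give one, for arbitrary directed graphs with any number of origin–destination (O/D) pairs, both with and without binding path capacities. The remainder of this section contains the problems and the main tool. The two characterizations are proved in Sect. 2. Section 3 applies them to uniqueness under discontinuous costs, to the number of paths that must be compared simultaneously, and to the recognition of the networks.

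The setting is that of [8], with exact demands and link-additive costs. Let $G=(V,E)$ be a finite directed graph without loops. Parallel links are allowed. For $j=1,\dots,l$, let $P_j\ne\emptyset$ be the set of all simple directed paths from the origin of the pair $W_j$ to its destination, a different node. We identify a path with its incidence vector in $\{0,1\}^E$. Given capacities $\Gamma_s>0$ and demands $g_j(f)>0$, set

$$A=\{f\mid 0\le f_s\le\Gamma_s\text{ for all paths }s\},\qquad S(f)=\Big\{h\in A\ \Big|\ \sum_{s\in P_j}h_s=g_j(f)\text{ for all }j\Big\}.$$

A flow $f$ is *feasible* if $f\in S(f)$. Its vector of link flows is $x(f)=\sum_s f_s\,s$. A path $s$ is *used* if $f_s>0$ and *unsaturated* if $f_s<\Gamma_s$. The capacities are *slack* if $\Gamma_s>g_j(f)$ for all $j$, $s\in P_j$ and $f\in A$. In that case every path is unsaturated at every feasible flow.

The cost of a link $e$ is an interval $I_e(f)=[a_e(f),b_e(f)]\subset[0,\infty)$. No continuity or monotonicity in $f$ is assumed. A *scenario* is a vector $c\in I(f):=\prod_e I_e(f)$, and the multivalued path cost is

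$$T(f)=\{(\langle c,s\rangle)_s\mid c\in I(f)\}.$$

We compare two problems. The first is Definition 3.1(i) of [8].

(WE) Find a feasible $f$ such that, for all $j$, all used $s\in P_j$ and all unsaturated $q\in P_j$, there is $t\in T(f)$ with $t_s\le t_q$.

(QVI) Find a feasible $f$ such that, for all $h\in S(f)$, there is $t\in T(f)$ with $\langle t,h-f\rangle\ge0$.

Some particular cases clarify their meaning.

(a) If every interval is a point, both problems express the Wardrop condition with path capacities.

(b) Independent interval path costs correspond to a network in which each pair has its own set of parallel links.

(c) For slack capacities, (WE) says that each used path is cheapest in some scenario, namely the one equal to $a_e$ on that path and to $b_e$ elsewhere. By (1) and (2) below, (QVI) says that one scenario makes all used paths cheapest.

*Example 1.1* Let links 1, 2 join $o$ to $v$, links 3, 4 join $v$ to $d$, and link 5 join $o$ to $d$. Let the demand from $o$ to $d$ be 2, with slack capacities, and let

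$$I_1=I_3=I_5=\{1\},\qquad I_2=I_4=[0,1].$$

Let $f$ send one unit along each of the paths 14 and 23. Path 14 is cheapest when $(c_2,c_4)=(1,0)$, and path 23 is cheapest when $(c_2,c_4)=(0,1)$. Hence $f$ solves (WE). If $h$ sends one unit along each of the paths 24 and 5, then $\langle t,h-f\rangle=c_5-c_1-c_3=-1$ in every scenario. So $f$ does not solve (QVI).

Fix a feasible flow $f$, and omit it from the notation for the intervals. For $z\in R^E$ put

$$\sigma(z)=\max_{c\in I}\langle c,z\rangle=\sum_{z_e>0}b_ez_e+\sum_{z_e<0}a_ez_e .$$

A *switch* is a vector $q-s$, where $q\ne s$ belong to the same $P_j$, $s$ is used and $q$ is unsaturated. Let $D(f)$ be the set of switches. We write $\operatorname{cone}D$ for the set of nonnegative combinations of a set $D$. The positive multiples of the vectors $x(h)-x(f)$, $h\in S(f)$, make up $\operatorname{cone}D(f)$. Therefore

$$f\text{ solves (WE)}\iff\sigma\ge0\text{ on }D(f),\qquad f\text{ solves (QVI)}\iff\sigma\ge0\text{ on }\operatorname{cone}D(f).\tag{1}$$

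In particular, every solution of (QVI) solves (WE). For finite $D$, separating the box $I$ from the dual cone of $D$ gives

$$\sigma\ge0\text{ on }\operatorname{cone}D\iff\text{some }c\in I\text{ satisfies }\langle c,y\rangle\ge0\text{ for all }y\in D.\tag{2}$$

A vector $y$ *conforms* to $z$ if $y_ez_e>0$ whenever $y_e\ne0$. Two vectors $y,y'$ are *opposed* if $y_ey'_e<0$ for some $e$. We call $D$ *conformal* if each $z\in\operatorname{cone}D$ is a nonnegative combination of members of $D$ that conform to $z$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

Our tool is the following lemma. Conformal decompositions go back to Rockafellar [18], and part (iii) is a variant of the criterion for the positive sum property in [9].

**Lemma 1.1** *Let $D\subseteq\{0,\pm1\}^E\setminus\{0\}$.*

*(i) If $D$ is conformal and $\sigma\ge0$ on $D$, then $\sigma\ge0$ on $\operatorname{cone}D$.*

*(ii) If $z$ is not a nonnegative combination of members of $D$ conforming to $z$, then there are compact real intervals, possibly with negative endpoints, for which $\sigma\ge0$ on $D$ and $\sigma(z)<0$.*

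*(iii) Suppose that for all opposed $y,y'\in D$ there are $w,w'\in D\cup\{0\}$ with $w+w'=y+y'$ and $\|w\|+\|w'\|<\|y\|+\|y'\|$. Then $D$ is conformal.*

*Proof* (i) The function $\sigma$ is linear on the cone of vectors conforming to a given $z$.

(ii) By Farkas' lemma there is $c$ with $\langle c,z\rangle<0$ and $\langle c,y\rangle\ge0$ for all $y\in D$ conforming to $z$. With $M=\|c\|$, let $I_e$ be $[c_e-M,c_e]$, $[c_e,c_e+M]$ or $[c_e-M,c_e+M]$ according as $z_e>0$, $z_e<0$ or $z_e=0$. Then $\sigma(y)=\langle c,y\rangle$ if $y$ conforms to $z$, including $y=z$. For all other $y\in D$ one has $\sigma(y)\ge\langle c,y\rangle+M\ge0$.

(iii) Among the representations $z=\sum\lambda_yy$ with $\lambda\ge0$, take one minimizing $\sum\lambda_y\|y\|$. If two opposed vectors had positive coefficients, moving a small weight from $y,y'$ to $w,w'$ would lower this sum. So no cancellation occurs, and every vector with positive coefficient conforms to $z$. □

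We finish with the graph notions needed. Let $G_j$ be the union of the paths of $P_j$, and let $v_0,\dots,v_r$ be the nodes common to all of them. These nodes occur in the same order on every path, and they cut $G_j$ into *sections* with disjoint sets of inner nodes. Indeed, a failure of either assertion would give a walk from the origin to the destination avoiding some $v_i$. Hence a path of $P_j$ is obtained by choosing independently one subpath in each section.

A section that is not a single link is a *block*, and its subpaths are its *passages*. Two blocks, possibly of different pairs, are *equal* if they have the same passages. A link of a block is *private* to a passage if no other passage of the block contains it.

A *cycle* is a cycle of the underlying undirected graph with a sense of traversal, regarded as a vector in $\{0,\pm1\}^E$. A graph is *acyclic* if it has no directed cycle. Each cycle of $G_j$ lies in one block of $G_j$. A block has no cut node, so any two of its links lie on a common cycle. Recall also that a circulation supported in a cycle is a multiple of it, and that every circulation is a nonnegative combination of cycles conforming to it.

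## 2 The main results

Two links $e,e'$ of a block *cross* if the block has four passages that contain, respectively, both links, only $e$, only $e'$, and neither. Consider the following conditions on the network.

- (N1) No two links of a block cross.
- (N2) Two blocks with a common link are equal.
- (N3) If $G_j$ has more than one block, then $|P_j|=4$. If $G_i$ and $G_j$, $i\ne j$, have a common block, then $|P_i|=|P_j|=2$.

**Theorem 2.1** *Problems (WE) and (QVI) have the same solutions for all demands, all slack capacities and all interval link costs if and only if (N1) and (N2) hold.*

**Theorem 2.2** *Problems (WE) and (QVI) have the same solutions for all demands, all positive capacities and all interval link costs if and only if (N1), (N2) and (N3) hold.*

We need two lemmas. For $0$–$1$ vectors, $|q_e-s_e|=q_e+s_e-2q_es_e$, whence

$$\|q-s'\|+\|q'-s\|-\|q-s\|-\|q'-s'\|=2\sum_e(q_e-q'_e)(s_e-s'_e).\tag{3}$$

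**Lemma 2.1** *Let $U$ and $Q$ be sets of passages of a block without crossing links. Then $\{q-s\mid s\in U,\ q\in Q,\ q\ne s\}$ is conformal.*

*Proof* Let $q-s$ and $q'-s'$ be opposed at $e$, say $(q_e,s_e,q'_e,s'_e)=(1,0,0,1)$. The term of $e$ in (3) is negative. The term of another link $e'$ is positive only if $q_{e'}=s_{e'}\ne q'_{e'}=s'_{e'}$, and then $q,s,q',s'$ show that $e$ and $e'$ cross. Hence (3) is negative. Apply Lemma 1.1(iii) with $w=q-s'$ and $w'=q'-s$. □

**Lemma 2.2** *Let $G_j$ be acyclic and $\emptyset\ne U_j\subseteq P_j$. The cone generated by the vectors $q-s$, with $s\in U_j$ and $q\in P_j$, consists of the circulations in $G_j$ whose negative links all lie on paths of $U_j$.*

*Proof* Every member of the cone is such a circulation. Conversely, let $z$ be one. For small $\varepsilon>0$, the vector $\sum_{s\in U_j}s+\varepsilon z$ is a nonnegative flow of value $|U_j|$ in the acyclic graph $G_j$. So it equals $\sum_{q\in P_j}\lambda_qq$ with $\lambda\ge0$ and $\sum\lambda_q=|U_j|$. Then

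$$\varepsilon z=|U_j|^{-1}\sum_{s\in U_j}\sum_{q\in P_j}\lambda_q(q-s).\qquad\square$$

*Proof of Theorem 2.1* Assume (N1) and (N2), and let $f$ solve (WE). For a block $B$, let $U_B$ be the set of its passages contained in a used path of some pair having $B$ as a block. Let $D_B$ consist of the vectors $q-s$, where $s\in U_B$ and $q\ne s$ is a passage of $B$.

All paths are unsaturated, so $D_B\subseteq D(f)$. Every switch is a sum of members of the sets $D_B$. Thus any $z\in\operatorname{cone}D(f)$ is a sum of vectors $z_B\in\operatorname{cone}D_B$, and these have disjoint supports by (N2). Lemmas 2.1 and 1.1(i) give $\sigma(z)=\sum_B\sigma(z_B)\ge0$. So $f$ solves (QVI).

Conversely, assume that the two problems always have the same solutions. For a family $U=(U_1,\dots,U_l)$ with $U_j\subseteq P_j$, set

$$D(U)=\{q-s\mid s\in U_j,\ q\in P_j,\ q\ne s,\ j=1,\dots,l\}.$$

If no $U_j$ is empty, then $D(U)=D(f)$ for the flow with one unit on each path of $U$, constant demands $|U_j|$ and large capacities. Below, the sets $U_j$ that are not mentioned are empty.

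*Step 1: every $G_j$ is acyclic and every $D(U)$ is conformal.* Take $U_j=P_j$ for all $j$, and $I_e=[1,|V|]$ for all $e$. If $q\ne s$ belong to $P_j$, then $q$ has a link outside $s$, and $s$ has at most $|V|-1$ links. So $\sigma(q-s)>0$.

By the assumption, (1) and (2), there is a vector $c^0$ with all $c^0_e\ge1$ for which, for each $j$, all paths of $P_j$ have the same cost. They are then all shortest paths. The $c^0$-distance from the origin increases strictly along each link of $G_j$, so $G_j$ is acyclic.

Suppose that no $U_j$ is empty and $D(U)$ is not conformal. Take the intervals given by Lemma 1.1(ii), and translate them by a large multiple of $c^0$. They become nonnegative, while $\sigma$ is unchanged on $\operatorname{cone}D(U)$. By (1), this contradicts the assumption.

For general $U$, let $z\in\operatorname{cone}D(U)$. Replace each empty $U_j$ by a single path maximizing $\langle z,s\rangle$ over $P_j$. The vectors $y$ added to $D(U)$ satisfy $\langle z,y\rangle\le0$, so none of them conforms to $z$. A conforming decomposition of $z$ in the enlarged set therefore uses only $D(U)$. This completes the step.

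The only nonzero $\{0,\pm1\}$-circulation conforming to a cycle is that cycle. Consequently,

$$\text{every cycle in }\operatorname{cone}D(U)\text{ belongs to }D(U).\tag{4}$$

*Step 2: every passage has a private link.* Let $B$ be a block of $G_j$. Call an inner node of $B$ a *merge* if at least two links of $B$ enter it, and a *fork* if at least two leave it. We claim that no directed path in $B$, not even one of length zero, leads from a merge to a fork.

Otherwise take a shortest such path, from $u$ to $v$, and extend it to a passage $s$. Some passage $q$ avoids $u$. By minimality, no node after $u$ on the path from $u$ to $v$ is a merge, so $q$ avoids that whole path. Let $u'$ be the last node of $q$ on $s$ before $u$, and $v'$ the first node of $q$ on $s$ after $v$. By acyclicity, $u'$ precedes $v'$ on $q$ as well. The parts of $q$ and $s$ between these nodes form a cycle $C$, which we take negative along $s$.

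Let $s_1$ be a passage that enters $u$ by a link outside $s$ and then follows $s$. Let $s_2$ follow $s$ up to $v$ and leave $v$ by a link outside $s$. Complete both to paths of $P_j$, and let these two paths form $U_j$. Together they cover the negative links of $C$, so $C\in\operatorname{cone}D(U)$ by Lemma 2.2. But neither contains all the negative links, so $C\notin D(U)$. This contradicts (4) and proves the claim.

Now, on any passage, take the link entering the first merge, or the last link if there is no merge. There is no merge before this link and no fork after it, so it is private.

*Step 3: (N1) holds.* Suppose $e,e'$ cross in a block $B$ of $G_j$. Let $p_{11},p_{10},p_{01},p_{00}$ be four passages showing this, indexed by their values at $e$ and $e'$. Take $U_j=P_j$ and

$$z=p_{11}+p_{00}-p_{10}-p_{01}\in\operatorname{cone}D(U).$$

By Step 2, $z\ne0$, so some member of $D(U)$ conforms to $z$. It vanishes outside $B$, hence it is a difference $q-s$ of distinct passages of $B$. At a private link of $q$ the vector $z$ must be positive, so $q\in\{p_{11},p_{00}\}$. Likewise $s\in\{p_{10},p_{01}\}$. Then $q-s$ is nonzero at $e$ or at $e'$, whereas $z_e=z_{e'}=0$. This is a contradiction.

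*Step 4: (N2) holds.* Distinct blocks of one pair have no common link. So let blocks $B_1$ of $G_1$ and $B_2$ of $G_2$ have a common link. We first show that one of their link sets contains the other.

Take $U_1=P_1$ and $U_2=P_2$. By Lemma 2.2, $\operatorname{cone}D(U)$ is the linear space $L$ spanned by the cycles of $G_1$ and $G_2$. The minimal nonempty supports of vectors in $L$ are the circuits of a matroid on $E$. The cycles of $G_1$ and $G_2$ give such circuits, since $L$ consists of circulations. There are no others. Indeed, for nonzero $z\in L$, some member of $D(U)$ conforms to $z$, and its support contains a cycle of $G_1$ or $G_2$.

In a matroid, the relation of being equal or lying in a common circuit is transitive [17, Sect. 4.1]. Hence links $e_1\in B_1\setminus B_2$ and $e_2\in B_2\setminus B_1$ would lie on one cycle of $G_1$ or of $G_2$. In the first case this cycle is contained in $B_1$, and in the second in $B_2$. Both are impossible. So we may assume that every link of $B_2$ is in $B_1$.

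If the link sets coincide, the blocks are equal, since the passages of an acyclic block are its directed paths from its unique source to its unique sink. Suppose instead that there is a link $e\in B_1\setminus B_2$. Take distinct passages $p,p'$ of $B_2$. Prolong them, by the same initial and final parts, to passages $s,s'$ of $B_1$. Then $s-s'=p-p'$. Let $e'$ be a private link of $s'$ in $B_1$. It is not on $s$, so it belongs to $B_2$.

Let $C$ be a cycle of $B_1$ through $e$ and $e'$, with $C_{e'}=-1$. By Lemma 2.2 and (4), applied with $U_1=P_1$ alone, $C$ is a difference of two passages of $B_1$. The subtracted one contains $e'$, so $C=q-s'$ for some passage $q$.

Finally, let $U_1$ consist of one path containing $s$, and let $U_2=P_2$. Then

$$C=(q-s)+(p-p')\in\operatorname{cone}D(U),$$

and so $C\in D(U)$ by (4). The members of $D(U)$ coming from $W_1$ are not negative at $e'$. A cycle of $G_2$ through $e'$ stays in $B_2$ and misses $e$. Thus $C$ comes from neither pair, a contradiction. □

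*Proof of Theorem 2.2* Assume (N1)–(N3). The pairs that have a block fall into groups, and switches from different groups have disjoint supports. By Lemma 1.1(i), it suffices to show that the switches of each group form a conformal set. There are three kinds of groups.

- *One pair with one block.* Lemma 2.1 applies.
- *Several pairs whose only block is the same block with two passages.* All switches are equal up to sign, and conformality is clear.
- *One pair with two blocks, each with two passages.* Let $q-s$ and $q'-s'$ be opposed in one of the blocks. In that block $q=s'$ and $q'=s$, so it contributes negatively to (3). The other block contributes positively only if $q=s$ and $q'=s'$ there. In that event the two switches add up to zero, and we take $w=w'=0$. Otherwise we take $w=q-s'$ and $w'=q'-s$. Lemma 1.1(iii) applies.

Conversely, assume the equivalence for all capacities. By Theorem 2.1 and its proof, (N1) and (N2) hold and every passage has a private link. Suppose that (N3) fails.

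We shall choose a block $B$ with distinct passages $p,p'$, and declare certain paths *full*, at least one for each pair. Let all capacities be 1. Let $f_s=1$ on the full paths and $f_s=0$ on the others, and take the constant demands that $f$ meets. The switches are then the vectors $q-s$ with $s$ full and $q$ not full. We shall arrange that

$$p'-p\in\operatorname{cone}D(f),\quad\text{and interchanging }p\text{ and }p'\text{ in a path never changes whether it is full.}\tag{5}$$

After renumbering the pairs, one of the following four cases occurs. In each case all paths of the pairs not mentioned are full. Symbols $\alpha\ne\alpha'$ denote passages of a block $B'$, and $\beta\ne\beta'$ passages of a block $B''$. Each bracket is a switch between two paths that agree in the blocks not shown.

1. $G_1$ has three blocks $B,B',B''$. A path of $P_1$ is full if it contains $\alpha$ and $\beta$, or $\alpha'$ and $\beta'$. Then
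$$p'-p=[(p',\alpha,\beta')-(p,\alpha,\beta)]+[(p,\alpha',\beta)-(p,\alpha',\beta')].$$

2. $G_1$ has two blocks $B,B'$, and $B$ has a third passage $p''$. A path of $P_1$ is full if it contains $\alpha$ and one of $p,p'$, or if it contains $\alpha'$ and $p''$. Then
$$p'-p=[(p'',\alpha)-(p,\alpha)]+[(p',\alpha')-(p'',\alpha')].$$

3. $B$ is a block of $G_1$ and of $G_2$, and it has a third passage $p''$. The full paths are those of $P_1$ containing $p$ or $p'$, and those of $P_2$ containing $p''$. Then
$$p'-p=[p''-p]+[p'-p''].$$

4. $G_1$ has two blocks $B,B'$, and $B'$ is also a block of $G_2$. The full paths are those of $P_1$ containing $\alpha$, and those of $P_2$ containing $\alpha'$. Then
$$p'-p=[(p',\alpha')-(p,\alpha)]+[\alpha-\alpha'].$$

Thus (5) holds in every case. Select one private link in each passage of each block. Give the selected link of $p$ the cost $\{1\}$, that of $p'$ the cost $\{0\}$, and every other selected link the cost $[0,1]$. All remaining links cost $\{0\}$. By (N2) this assignment is unambiguous. Since $\sigma(p'-p)=-1$, the flow $f$ does not solve (QVI).

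Consider a switch $q-s$. Its negative links contribute $0$ to $\sigma(q-s)$, unless $B$ is a block of its pair and $s$ contains $p$ while $q$ does not. In that event they contribute $-1$. By (5), $q$ is not obtained from $s$ merely by replacing $p$ with $p'$. So $q$ has a passage, different from $p$ and $p'$, which is not in $s$, and its selected link contributes $+1$. Hence $\sigma(q-s)\ge0$ for all switches, and $f$ solves (WE). This contradiction proves (N3). □

*Remark 2.1*

(i) The necessity proofs use only constant demands and constant intervals. The sufficiency proofs allow any dependence on the flow.

(ii) The networks of case (b) in Sect. 1 satisfy (N1)–(N3). This recovers the equivalence quoted in [8] for exact demands and independent interval path costs.

(iii) The ingredients of the conditions have appeared in other contexts. Absence of crossing is the compatibility condition for splits in [3]. Private links define the linearly independent routes of [16]. A requirement like (N2) occurs in the block-matching networks of [4].

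The next example shows that (N1) neither implies nor follows from the network being series-parallel.

*Example 2.1* The network of Example 1.1 is series-parallel, but its links 1 and 3 cross. On the other hand, take two directed paths $u_1\to\dots\to u_r$ and $w_1\to\dots\to w_r$, add the links $u_i\to w_i$, and let $(u_1,w_r)$ be the only pair. Number each path by the link $u_i\to w_i$ that it contains. The set of paths through any link has one of the forms $\{i\}$, $\{1,\dots,i\}$, $\{i+1,\dots,r\}$. Two such sets are nested, disjoint, or together contain all paths. So (N1)–(N3) hold.

For $r=3$ this is a subdivided Wheatstone network, which is not series-parallel. If one adds a link from $u_1$ to $w_3$, every path still has a private link, but $u_1\to u_2$ and $w_2\to w_3$ cross. Thus (N1) is strictly stronger than the existence of private links.

## 3 Applications

### 3.1 Discontinuous link costs

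Let the demands be constant. Let each link have a strictly increasing, left-continuous cost function $\tau_e:[0,\infty)\to[0,\infty)$, and fill in its jumps:

$$I_e(f)=[\tau_e(x_e),\tau_e(x_e+)],\qquad x=x(f).$$

Then $\sigma(q-s)\ge0$ says that the present cost of $s$ does not exceed the limiting cost of $q$ after a vanishing amount of flow has moved from $s$ to $q$. For slack capacities, (WE) is therefore the user equilibrium of Bernstein and Smith [2].

The Beckmann potential $\Phi(x)=\sum_e\int_0^{x_e}\tau_e$ is continuous and strictly convex. Its derivative in a feasible direction $z$ is $\sigma(z)$. Hence the solutions of (QVI) are the feasible flows that minimize $\Phi(x(f))$. They exist whenever a feasible flow exists, and they all have the same link flows.

**Corollary 3.1** *All weak equilibria have the same link flows, for all such cost functions, constant demands and slack capacities, if and only if (N1) and (N2) hold. The same is true for all positive capacities if and only if (N1)–(N3) hold.*

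*Proof* Under the stated conditions, every weak equilibrium solves (QVI) and so minimizes $\Phi$.

If the conditions fail, the proofs of Theorems 2.1 and 2.2 give constant data and a flow $f$ that solves (WE) but not (QVI). Replace each $[a_e,b_e]$ by $[a_e+\varepsilon,b_e+|V|\varepsilon]$. This does not decrease $\sigma$ at any switch, since a switch has at least one positive link and fewer than $|V|$ negative ones. For small $\varepsilon>0$, the flow $f$ still does not solve (QVI). So we may assume that all $a_e>0$.

With $x=x(f)$, define

$$\tau_e(y)=\begin{cases}a_e(1+y)/(1+x_e)&\text{if }0\le y\le x_e,\\ b_e+y-x_e&\text{if }y>x_e.\end{cases}$$

These functions are strictly increasing and left-continuous, and they reproduce the intervals at $f$. Thus $f$ is a weak equilibrium that does not minimize $\Phi$. Any minimizer is a weak equilibrium with different link flows. □

*Remark 3.1* For continuous strictly increasing costs, the link flows are unique on every network. Corollary 3.1 identifies the networks on which this uniqueness survives jumps, whereas [14,15] deal with continuous costs that differ between users.

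### 3.2 Simultaneous comparisons

One may try to strengthen (WE) by comparing several paths at once. Let there be one pair, let $G=G_1$ be acyclic, and let the capacities be slack. Call a feasible flow a *$k$-weak equilibrium* if, for every set of at most $k$ used paths, some scenario makes all of them cheapest. The case $k=1$ is (WE).

Let $\kappa(G)$ be the largest size of a set of paths that covers the negative links of some cycle while none of its proper subsets does. Put $\kappa(G)=1$ if there is no cycle.

**Proposition 3.1** *In this setting, for $k\ge1$, every $k$-weak equilibrium solves (QVI), for all demands and interval link costs, if and only if $k\ge\kappa(G)$. Moreover $\kappa(G)\le|V|-1$, and this bound is attained for every $|V|\ge2$.*

*Proof* Every circulation is a nonnegative combination of cycles conforming to it. So, by (2) and Lemma 2.2, the paths of a nonempty set $U$ are all cheapest in some scenario if and only if $\sigma(C)\ge0$ for every cycle $C$ whose negative links are covered by $U$. If the set of used paths fails this test, then so does a subset of at most $\kappa(G)$ paths. This proves sufficiency.

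Conversely, let $U$ be a minimal cover of the negative links of a cycle $C$, with $|U|>k$. No other cycle conforms to $C$. By Lemma 1.1(ii), there are real intervals with $\sigma(C)<0$ and $\sigma\ge0$ at all other cycles. Number the nodes increasingly along the links, and let $c^0_e$ be the increase along $e$. Translation by a large multiple of $c^0$ makes the intervals nonnegative and does not change $\sigma$ on circulations. A flow whose used paths are exactly $U$ is then a $k$-weak equilibrium that does not solve (QVI).

In an acyclic graph, a cycle has at most $|V|-1$ negative links, which gives the bound. For equality, take a chain of nodes from the origin to the destination, with an upper and a lower link between consecutive nodes. Add a direct link from the origin to the destination. The direct link and the upper links form a cycle, which we take negative on the upper links. The $|V|-1$ paths containing exactly one upper link form a minimal cover. □

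Thus no fixed number of simultaneous comparisons restores the equivalence, even on series-parallel networks.

### 3.3 Recognition of the networks

In a general directed graph, it is NP-complete to decide whether a given link lies on a simple path between two given nodes [7]. So computing the graphs $G_j$ is already hard in general. Nevertheless, the conditions of Sect. 2 can be tested efficiently.

**Corollary 3.2** *Given $G$ and the O/D pairs, one can decide in polynomial time whether (N1) and (N2) both hold, and whether (N1)–(N3) all hold.*

*Proof* For each $j$, find one path $s\in P_j$, and find the common nodes $v_0,\dots,v_r$ by reachability tests. The subpaths of the $i$th section are exactly the simple paths from $v_{i-1}$ to $v_i$ that avoid all nodes of $s$ outside that section.

List up to $|E|+1$ of these paths, which takes polynomial time by Yen's algorithm [20]. If some section has more than $|E|$ of them, they cannot all have private links. Then (N1) and (N2) do not both hold, by Theorem 2.1 and Step 2 of its proof. Otherwise all blocks are known through explicit lists of their passages, and the three conditions can be checked directly. □
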